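\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.4cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{remark}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\def\Z{\mathbb{Z}}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}\ \ }

\title{Why the Dynamic Taylor's Law Is a Power Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Taylor's law says that a variance grows like a power of the corresponding mean. Its dynamic form concerns one trajectory of a time series and measures the variance on Bernstein blocks. The known limit theorems derive the law from assumptions on moments or on tails. We solve the converse problem, without assuming that the relation is a power.

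Consider a non-negative, stationary, strongly mixing sequence, with no moment condition and no mixing rate. Let $V$ be any function for which $V(x)/x^2$ is monotone and has bounded logarithmic slope. We prove that the block variance divided by $V$ of the sample mean has a limit law on $(0,\infty)$ in exactly two situations. Either the mean is finite and the central limit theorem holds at rate $\sqrt n$, or $V$ is regularly varying with an exponent $\beta\ge2$ and the partial sums obey a stable limit theorem of index $(\beta-2)/(\beta-1)$, with a norming fixed by $V$. The result appears to be new even for independent samples. Neither condition on $V$ can be removed. The blocks are also essential: the static law of a strongly mixing sequence can follow any curve whose slopes stay in a compact subset of $(2,\infty)$. As applications we obtain a goodness-of-fit test and determine when one trajectory identifies the exponent.
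\end{abstract}

\section{Introduction}

Ecologists have known since Taylor \cite{Tay} that the variance of a population count tends to grow like a power of its mean. The same pattern has been reported in many other sciences; see the survey \cite{EBK}. Its ubiquity suggests that a limit theorem lies behind it. Kendal and J{\o}rgensen \cite{KJ} appeal to the Tweedie convergence theorem \cite{JMT}, which concerns exponential dispersion models whose variance function is asymptotically a power. Brown, Cohen and de la Pe\~na \cite{BCP} consider independent positive stable variables of index $\gamma\in(0,1)$. They show that the sample variance, divided by the sample mean raised to the power $(2-\gamma)/(1-\gamma)$, converges in distribution. In both explanations a power is already present in the hypotheses.

De la Pe\~na, Doukhan and Salhi \cite{DDS} asked what becomes of the law when the data are one trajectory of a stationary sequence $(X_t)_{t\in\Z}$. They replaced the marginal variance by
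\[
\sigma^2=\sum_{j\in\Z}\Cov(X_0,X_j),
\]
estimated it on Bernstein blocks, and called the resulting law \emph{dynamic}. The classical law, built on the ordinary sample variance, is then called \emph{static}. Their limit theory requires more than four moments. They conclude by calling for an understanding of the laws under weaker assumptions, and for a comparison of their domains of validity.

For heavy tails there are by now many sufficient conditions. Independent samples with regularly varying tails are treated in \cite{ALT}. Taylor's law for such tails, including some dependent models, is studied in \cite{CDS,BCTY}. Matsui, Mikosch and Wintenberger \cite{MMW} obtain joint limits of sums and sums of squares for regularly varying time series under mixing and anti-clustering conditions. All these results start from regular variation. They leave open whether Taylor's law can arise for another reason, and whether a trajectory can obey a mean--variance relation that is not a power.

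This paper answers both questions. Let $\widehat m_n$ be the sample mean and $\widehat\sigma_n^2$ the block variance. We say that the dynamic law holds with \emph{variance function} $V$ if
\[
\log\widehat\sigma^2_n-\log V(\widehat m_n)\quad\text{converges in distribution.}
\]
We take $V$ from a nonparametric class. It contains every continuous function for which the squared coefficient of variation $V(x)/x^2$ is monotone and has bounded slope in logarithmic coordinates. Theorem \ref{main} determines all strongly mixing sequences, and all such $V$, for which the law holds. If the mean is finite, the law is equivalent to the central limit theorem at rate $\sqrt n$, whatever $V$ is. If the mean is infinite, the law forces
\[
V(x)=x^\beta L(x),\qquad \beta\ge2,\quad L\text{ slowly varying},
\]
and it is then equivalent to a stable limit theorem of index $(\beta-2)/(\beta-1)$. Thus the power form is a conclusion, and the mechanism found in \cite{BCP} is the only one that singles out an exponent. For example, no strongly mixing sequence with infinite mean obeys the dynamic law with $V(x)=x^3(2+\sin\log x)$. The static law behaves quite differently. By Theorem \ref{static} it can hold with this very function, and with any other whose slopes stay in a compact subset of $(2,\infty)$.

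The closest earlier results are the converse theorems for self-normalised sums of independent variables. These concern the ratio of the sum to the maximum \cite{Bre,BT}, the ratio of the sum of squares to the squared sum \cite{FJT}, and Student's statistic \cite{GGM,CG}. Each of these statistics is explicit and scale invariant. Ours is not scale invariant and contains an unknown function. We work instead with the lower tail of its limit law. We show that a very small ratio is caused by one very large block, an instance of the classical principle of a single big jump. A block of given size produces different values of the ratio at different sample sizes, while the limit law stays the same. This gives a functional equation, which determines both the tail of the blocks and $V$.

Section \ref{s2} defines the statistics and states the assumptions. Section \ref{s3} contains the classification, examples showing that the assumptions on $V$ are needed, and the result on the static law. Section \ref{s4} treats testing and estimation. The tools that handle dependence are proved in the Appendix.

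\section{Self-normalised sums}\label{s2}

Throughout, $(X_t)_{t\in\Z}$ is strictly stationary, non-negative and not almost surely zero. It is strongly mixing, with coefficients $\alpha(q)\to0$. We write $S_n=X_1+\dots+X_n$ and $m=\E X_0\in(0,\infty]$, and we let $a_n$ be a median of $S_n$. By the ergodic theorem, $S_n/n\to m$ almost surely. Convergence in distribution is denoted by $\Rightarrow$.

Choose block lengths $p_n\ge1$ such that $k_n=[n/p_n]\to\infty$, and put $N_n=k_np_n\sim n$. The block sums, their total and their dispersion are
\[
Z_{i,n}=S_{ip_n}-S_{(i-1)p_n}\quad(1\le i\le k_n),\qquad
\bar S_n=S_{N_n},\qquad
D_n=\sum_{i=1}^{k_n}\Big(Z_{i,n}-\frac{\bar S_n}{k_n}\Big)^2 .
\]
For a continuous function $V:(0,\infty)\to(0,\infty)$ define
\[
\widehat m_n=\frac{\bar S_n}{N_n},\qquad
\widehat\sigma_n^2=\frac{D_n}{N_n},\qquad
W_n=\frac{\widehat\sigma_n^2}{V(\widehat m_n)}.
\]
We ignore the event $\bar S_n=0$, whose probability tends to zero. For $V(x)=x^\beta$, the ratio $W_n$ equals $(1-1/k_n)\,p_nT^{(n)}_\beta$ in the notation of \cite{DDS}. The dynamic law with variance function $V$ is the statement
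\begin{equation}\tag{T}\label{T}
W_n\Rightarrow W\quad\text{for some random variable $W$ with }\P(0<W<\infty)=1 .
\end{equation}

We make two standing assumptions. The first concerns the blocks. Put
\[
\delta_n=\min_{q\ge1}\Big\{\alpha(q)+q\,\E\Big(1\wedge\frac{X_0}{\sqrt n}\Big)\Big\},
\]
with the convention that $\delta_n=0$ for an independent sequence.
\begin{itemize}
\item[(B)] $k_n\delta_n\to0$.
\end{itemize}
The second is that $V$ satisfies one of the following conditions as $x\to\infty$.
\begin{itemize}
\item[(V1)] $V(x)={\cal O}(x^2)$.
\item[(V2)] $V(x)\sim x^2\ell(x)$, where $\ell$ is positive and unbounded and, for some $b<\infty$,
\[
1\le \ell(\lambda x)/\ell(x)\le\lambda^b\qquad(x>0,\ \lambda\ge1).
\]
\end{itemize}
Under (V1) we set $b=0$, so that $V(x)={\cal O}(x^{b+2})$ in both cases.

\begin{rmk}[The number of blocks]
Since $\delta_n\to0$, condition (B) holds for every strongly mixing sequence if $k_n$ grows slowly enough. With polynomial mixing and a moment of some positive order, $k_n$ may be a small power of $n$. The strong mixing hypotheses of \cite{DDS} imply (B), as one sees by taking $q=\lceil\sqrt{k_n}\rceil$. For independent data we may take $p_n=1$, and \eqref{T} is then the static law.
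\end{rmk}

\begin{rmk}[Variance functions]
The class contains all powers. By Karamata's representation it contains all continuous regularly varying functions of index different from $2$. It also contains $x^2\log(e+x)$, and every function whose logarithmic slope oscillates arbitrarily within a bounded part of $[2,\infty)$.
\end{rmk}

We shall use three auxiliary statistics:
\[
G_n=\frac{D_n}{\bar S_n^2},\qquad M_n=\max_{i\le k_n}Z_{i,n},\qquad
A_n(x)=\sum_{i=1}^{k_n}\Big(1\wedge\frac{Z_{i,n}}x\Big).
\]
Since $D_n=\sum_iZ_{i,n}^2-\bar S_n^2/k_n$ and the blocks are non-negative,
\begin{equation}\label{basic}
\frac{M_n^2}{\bar S_n^2}-\frac1{k_n}\le G_n\le1,
\qquad\text{and}\qquad
\frac{\bar S_n}{M_n}\le A_n(x)\ \text{ on }\{M_n\ge x\}.
\end{equation}

Under (V2) the function $V$ defines a natural scale. Multiplying $\ell$ by $x/(1+x)$ and increasing $b$ by one, we may assume that $\ell$ is an increasing bijection of $(0,\infty)$. Put
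\[
r(t)=t\,\ell^{-1}(t),\qquad R=r^{-1},\qquad a=\frac b{b+1}<1 .
\]
Then $r(t)/t\to\infty$, and
\begin{equation}\label{R}
\ell\Big(\frac x{R(x)}\Big)=R(x),\qquad 1\le \frac{R(\lambda x)}{R(x)}\le\lambda^a\quad(\lambda\ge1).
\end{equation}
For $\gamma\in[0,1)$,
\begin{equation}\label{RV}
R\text{ is regularly varying of index }\gamma
\iff V\text{ is regularly varying of index }\frac{2-\gamma}{1-\gamma}.
\end{equation}
For $\gamma>0$ this follows by inverting regularly varying functions. For $\gamma=0$ it follows from $\ell(x)=R(x\ell(x))$, because $x\mapsto x\ell(x)$ is bi-Lipschitz in logarithmic coordinates.

We let $(r_n)$ be any sequence such that
\begin{equation}\label{rn}
r_n/n\to\infty,\qquad r_n^2\sim nV(r_n/n).
\end{equation}
One choice is $r_n=r(n)$. For any choice, $t_n=\ell(r_n/n)\sim n$ and $r_n=(n/t_n)r(t_n)$, so that $R(r_n)\sim n$. If $V(x)=x^\beta$ with $\beta>2$, we may take $r_n=n^{(\beta-1)/(\beta-2)}$.

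\section{Limit theory in distribution}\label{s3}

We begin with the regime in which $V(\widehat m_n)$ is asymptotically deterministic.

\begin{lemma}\label{gauss}
Assume \eqref{T}. Along some subsequence, let $f_n/\sqrt n$ be bounded away from zero, and suppose that $nV(\widehat m_{[n/j]})/f_n^2\to1$ in probability for every integer $j\ge1$. Then $W$ is a constant $w$, and $(S_n-a_n)/f_n\Rightarrow{\cal N}(0,w)$ along that subsequence.
\end{lemma}

\begin{proof}
The hypotheses give $D_{[n/j]}/f_n^2\Rightarrow W/j$. By Lemma \ref{squares}(a), $(S_n-a_n)/f_n$ is tight. Pass to a further subsequence along which it converges, and let $\omega$ be the modulus of the limiting characteristic function. By Lemma \ref{time}, $|\E e^{iuS_{[n/j]}/f_n}|\to\omega(u)^{1/j}$. With the notation of Lemma \ref{squares}(b), we obtain
\[
\E e^{-\lambda W}=e^{-\Psi(j\lambda)/j}\qquad(\lambda>0,\ j\ge1).
\]
As $j\to\infty$, $\Psi(j\lambda)/j\to\sigma_0^2\lambda$. Hence $W=\sigma_0^2=:w$. The case $j=1$ then gives $\Lambda=0$, so $\omega(u)=e^{-wu^2/2}$. By Cram\'er's decomposition theorem the limit law is normal with variance $w$. Its median is zero.
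\end{proof}

The next lemma shows that this regime cannot persist when the mean is infinite. Its first step is a dependent version of Breiman's criterion for relative stability \cite{Bre}.

\begin{lemma}\label{nodom}
Assume \eqref{T} and $m=\infty$.
\begin{itemize}
\item[\rm(a)] If {\rm(V2)} holds and $G_n\to0$ in probability along a subsequence, then $W$ is constant.
\item[\rm(b)] The full sequence $G_n$ does not tend to zero in probability.
\end{itemize}
\end{lemma}

\begin{proof}
For large $n$ define $x_n$ by $\E e^{-S_n/x_n}=e^{-1}$. Then $x_n/n\to\infty$. Suppose that $G_n\to0$ along a subsequence, and apply Lemma \ref{poisson} along it.

If $\bar\nu(y)>0$ for some $y$, then $\P(M_n>yx_n)$ stays away from zero while $A_n(yx_n)$ is tight. By \eqref{basic} this contradicts $G_n\to0$. Thus $\nu=0$ and $\Phi(s)=s$. It follows that, along the original subsequence,
\begin{equation}\label{rs}
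S_{n'}/x_n\to t\ \text{ in probability whenever }n'/n\to t\in(0,\infty).
\end{equation}

Under (V2), relation \eqref{rs} gives $V(\widehat m_{[n/j]})/V(x_n/n)\to1$ in probability. Lemma \ref{gauss} with $f_n^2=nV(x_n/n)$ proves (a).

For (b), suppose that \eqref{rs} holds along the full sequence. Then $a_n\sim x_n$ and $x_{2n}/x_n\to2$, so $x_{2^j}/2^j=2^{o(j)}$. Put $f_n^2=n(x_n/n)^{b+2}$. We have $D_n=N_nW_nV(\widehat m_n)={\cal O}_\P(f_n^2)$, and Lemma \ref{squares}(a) gives $S_n-a_n={\cal O}_\P(f_n)$. Since $S_{2n}$ is the sum of two variables distributed as $S_n$, we get $a_{2n}-2a_n={\cal O}(f_n)$. Hence
\[
\Big|\frac{a_{2^{j+1}}}{2^{j+1}}-\frac{a_{2^j}}{2^j}\Big|\le 2^{-j/2+o(j)} .
\]
So $a_{2^j}/2^j$ is bounded, which contradicts $m=\infty$.
\end{proof}

We can now state the main result.

\begin{thm}[Dynamic Taylor's law]\label{main}
Let $(X_t)$ be a non-negative, strictly stationary, strongly mixing sequence, not almost surely zero. Assume {\rm(B)}, and let $V$ satisfy {\rm(V1)} or {\rm(V2)}. Then \eqref{T} holds if and only if one of the following holds.
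\begin{itemize}
\item[\rm(i)] The mean is finite, and $(S_n-nm)/\sqrt n\Rightarrow{\cal N}(0,\sigma^2)$ for some $\sigma^2>0$.
\item[\rm(ii)] The function $V$ satisfies {\rm(V2)} and is regularly varying with some index $\beta\ge2$, and there is $c\in(0,\infty)$ such that, with $r_n$ as in \eqref{rn},
\begin{equation}\label{stable}
\E e^{-sS_n/r_n}\to e^{-cs^\gamma}\quad(s>0),\qquad \gamma=\frac{\beta-2}{\beta-1}.
\end{equation}
\end{itemize}
In case {\rm(i)}, $W=\sigma^2/V(m)$. In case {\rm(ii)} the mean is infinite. If $\beta>2$, then
\begin{equation}\label{W}
W=\frac{\sum_iJ_i^2}{(\sum_iJ_i)^\beta}
\end{equation}
in distribution, where $(J_i)$ is a Poisson process on $(0,\infty)$ with mean number $cy^{-\gamma}/\Gamma(1-\gamma)$ of points above $y$. If $\beta=2$, then $W$ is exponential with rate $c$.
\end{thm}

For $\beta>2$, relation \eqref{stable} says that $S_n/r_n$ converges to a positive $\gamma$-stable law. For $\beta=2$ it is the boundary case of index zero. There the largest block carries the whole sum, as in Darling's theorem for slowly varying tails \cite{Dar}.

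\begin{proof}[Proof of necessity]
Assume \eqref{T}.

\step{Finite mean.}
Let $m<\infty$. Lemma \ref{gauss} with $f_n^2=nV(m)$ gives $(S_n-a_n)/\sqrt n\Rightarrow{\cal N}(0,\sigma^2)$, where $\sigma^2=wV(m)>0$. By Lemma \ref{time}, $(S_{2n}-2a_n)/\sqrt n\Rightarrow{\cal N}(0,2\sigma^2)$. Therefore $a_{2n}-2a_n=o(\sqrt n)$. Since $a_n/n\to m$,
\[
m-\frac{a_n}n=\sum_{j\ge0}\frac{a_{2^{j+1}n}-2a_{2^jn}}{2^{j+1}n}=o(n^{-1/2}).
\]
This proves (i).

\step{Infinite mean: preliminaries.}
From now on $m=\infty$. Under (V1) we would have $G_n=W_nV(\widehat m_n)/(N_n\widehat m_n^2)\to0$, contrary to Lemma \ref{nodom}(b). So (V2) holds. As $\widehat m_n\to\infty$, we may assume that $V(x)=x^2\ell(x)$ exactly. Then
\begin{equation}\label{WG}
W_n=G_n\,\frac{N_n}{\ell(\bar S_n/N_n)} .
\end{equation}
By \eqref{basic}, for each fixed $\kappa\ge1$ and all large $n$,
\begin{equation}\label{Wlow}
W_n\ge\Big(1-\frac{\kappa^2}{k_n}\Big)\kappa^{-b-2}\,\frac{N_n}{\ell(M_n/N_n)}
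\qquad\text{on }\{\bar S_n\le\kappa M_n\}.
\end{equation}

Put $F(\varepsilon)=\P(W\le\varepsilon)$, so that $F(0+)=0$. For $x,\varepsilon>0$ let
\[
n(x,\varepsilon)=[\varepsilon R(x/\varepsilon)] .
\]
This is the sample size at which a single dominant block of size $x$ produces the ratio $\varepsilon$. Indeed, \eqref{R} and (V2) give
\begin{equation}\label{level}
\frac{N_n}{\ell(x/N_n)}\to\varepsilon\qquad\text{for }n=n(x,\varepsilon),\ x\to\infty .
\end{equation}
Since $G_n\le1$, it follows from \eqref{WG} that
\begin{equation}\label{Sbig}
\limsup_{x\to\infty}\P\big(\bar S_{n(x,\varepsilon)}>x\big)\le F(\varepsilon).
\end{equation}

\step{Step 1: limit pairs.}
Let $h(x)=\E\exp(-S_{[R(x)]}/x)$. Fix $\varepsilon_0<1$ with $F(\varepsilon_0)\le1/2$. By \eqref{Sbig},
\[
\liminf_{x\to\infty}\E\exp\big(-\bar S_{n(x,\varepsilon_0)}/x\big)\ge\frac1{2e}.
\]
The limit points of $n(x,\varepsilon_0)/R(x)$ lie in $[\varepsilon_0,1]$. Lemma \ref{time} therefore gives
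\begin{equation}\label{C0}
\liminf_{x\to\infty}h(x)\ge e^{-C_0},\qquad C_0=\varepsilon_0^{-1}\log(2e).
\end{equation}

Take any sequence $x_j\to\infty$. By \eqref{R} and the Arzel\`a--Ascoli theorem, along a subsequence the limit
\[
\rho(\lambda)=\lim_j R(\lambda x_j)/R(x_j)
\]
exists for all $\lambda>0$. It is non-decreasing, with $\rho(1)=1$ and logarithmic slope at most $a$. By \eqref{C0}, along a further subsequence Lemma \ref{poisson} applies with $n_j=[R(x_j)]$. It provides $d$, $\nu$, $\Phi$ and $I$. We then say that $(x_j)$ \emph{generates the limit pair} $(\rho,\nu)$.

Since $h(x_j/s)\to\exp(-\rho(1/s)\Phi(s))$, relation \eqref{C0} shows that every limit pair satisfies
\begin{equation}\label{upper}
\Phi(s)\le C_0s^a\quad(s\ge1),\qquad\text{hence}\qquad d=0,\quad I\le2C_0 .
\end{equation}
Also, $(\lambda x_j)$ generates a limit pair whose measure has tail $y\mapsto\rho(\lambda)\bar\nu(\lambda y)$.

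\step{Step 2: a large block makes the ratio small.}
For a limit pair and $y,\varepsilon>0$, define
\[
K_\varepsilon(y)=\varepsilon\,\rho(y/\varepsilon)\,\bar\nu(y).
\]
We have $n(yx_j,\varepsilon)\sim tn_j$ with $t=\varepsilon\rho(y/\varepsilon)$. As $M_n\le\bar S_n$, Lemma \ref{poisson}(c) and \eqref{Sbig} give
\begin{equation}\label{Kup}
1-e^{-K_\varepsilon(y)}\le F(\varepsilon).
\end{equation}

\step{Step 3: the limit pairs do not degenerate.}
We claim that $\limsup_{x\to\infty}h(x)<1$. Suppose instead that $h(x_j)\to1$ for some $x_j\to\infty$. Fix $t>1$ and let $n\sim tR(x_j)$. By Lemma \ref{time}, $\P(\bar S_n\le x_j)\to1$. On this event, for large $j$, we have $\ell(\bar S_n/N_n)\le\ell(x_j/R(x_j))=R(x_j)$. So \eqref{WG} gives
\begin{equation}\label{Gsmall}
\P(G_n\le 2W_n/t)\to1 .
\end{equation}
A diagonal choice with $t\to\infty$ shows that $G_n\to0$ in probability along a subsequence. By Lemma \ref{nodom}(a), $W$ is a positive constant. Thus $F$ vanishes near zero, and \eqref{Kup} forces $\nu=0$ for \emph{every} limit pair. Since also $d=0$, we get $h(x)\to1$ as $x\to\infty$. We may now use \eqref{Gsmall} with $x=r(n/t)$ for all $n$. Then $G_n\to0$ along the full sequence, contrary to Lemma \ref{nodom}(b). The claim follows.

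Hence there is $c_0>0$ such that $\Phi(1)\ge c_0$ for every limit pair. For $y\le1$, \eqref{upper} gives
\[
c_0\le\bar\nu(y)+\int_{(0,y]}u\,\nu(du)\le\bar\nu(y)+2y\Phi(1/y)\le\bar\nu(y)+2C_0y^{1-a}.
\]
So $\bar\nu(y_0)\ge c_0/2$ for some $y_0\le1$ that does not depend on the pair. Apply this to the pair generated by $(x_j/y_0)$. With $c_1=y_0^ac_0/2$ we obtain
\begin{equation}\label{lower}
\bar\nu(1)\ge c_1\quad\text{for every limit pair.}
\end{equation}
By rescaling, $\bar\nu(y)>0$ for all $y$. By \eqref{Kup},
\begin{equation}\label{Flow}
F(\varepsilon)\ge1-e^{-c_1\varepsilon}\qquad(\varepsilon\le1).
\end{equation}

\step{Step 4: a small ratio is due to one large block.}
Fix $\delta\in(0,1)$ and put $\theta=(1+\delta)^{-2b-3}$. We show that there are constants $C$ and $\varepsilon_*>0$ such that
\begin{equation}\label{Kdown}
F(\theta\varepsilon)\le K_\varepsilon(y)+\frac C\delta\,F(\varepsilon^{3/4})^2+\varepsilon^2
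\end{equation}
for all $\varepsilon<\varepsilon_*$, all $y>0$ and all limit pairs.

Put $\varepsilon_1=\varepsilon^{3/4}$ and $u=\varepsilon^{-1/(10(b+2))}$. Choose $\varepsilon_*<1$ so that, for $\varepsilon<\varepsilon_*$,
\[
F(\varepsilon_1)\le1/2,\qquad e^{-c_1u}+e^{4C_0u-u^2}\le\varepsilon^2 .
\]
Let $(x_j)$ generate the given pair, and let $n=n(yx_j,\varepsilon)$. We use two further levels,
\[
x_j'=r(n/u),\qquad x_j''=\varepsilon_1r(n/\varepsilon_1).
\]
They satisfy $n=uR(x_j')$ and $n=n(x_j'',\varepsilon_1)$. After passing to a subsequence, they generate limit pairs $(\rho',\nu')$ and $(\rho'',\nu'')$. Consider the events
\[
E_1=\{M_n\le x_j'\}\cup\{A_n(x_j')\ge u^2\},\qquad
E_2=\{M_n\ge x_j'',\ A_n(x_j'')\ge1+\delta\}.
\]
Parts (c) and (d) of Lemma \ref{poisson}, with \eqref{upper} and \eqref{lower}, give
\[
\limsup_j\P(E_1)\le e^{-c_1u}+e^{4C_0u-u^2}\le\varepsilon^2 .
\]
Next, $n/R(x_j'')\to t''=\varepsilon_1\rho''(1/\varepsilon_1)$. Applying \eqref{Kup} and \eqref{lower} to $(\rho'',\nu'')$, we get $c_1t''\le-\log(1-F(\varepsilon_1))\le2F(\varepsilon_1)$. Lemma \ref{poisson}(d) then gives
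\[
\limsup_j\P(E_2)\le\frac{(2C_0t'')^2}\delta\le\frac C\delta\,F(\varepsilon_1)^2,\qquad C=(4C_0/c_1)^2 .
\]

Choose $\theta'$ with $\theta<\theta'<(1+\delta)^{-2b-2}$. Let $j$ be large, and suppose that $W_n<\theta'\varepsilon$ while neither $E_1$ nor $E_2$ occurs. We draw three conclusions in turn.
\begin{itemize}
\item Since $E_1$ fails, \eqref{basic} gives $\bar S_n\le u^2M_n$.
\item If $M_n\le x_j''$, then \eqref{Wlow} and \eqref{level} would give
\[
W_n\ge(1-o(1))\,u^{-2(b+2)}\varepsilon_1=(1-o(1))\,\varepsilon^{19/20}>\varepsilon .
\]
So $M_n>x_j''$. Since $E_2$ fails, \eqref{basic} now gives $\bar S_n\le(1+\delta)M_n$.
\item If $M_n\le(1+\delta)yx_j$, then \eqref{Wlow}, (V2) and \eqref{level} would give
\[
W_n\ge(1-o(1))(1+\delta)^{-2b-2}\varepsilon>\theta'\varepsilon .
\]
So $M_n>(1+\delta)yx_j$.
\end{itemize}
By Lemma \ref{poisson}(c), $\limsup_j\P(M_n>(1+\delta)yx_j)\le K_\varepsilon(y)$. As $F(\theta\varepsilon)\le\liminf_j\P(W_n<\theta'\varepsilon)$, this proves \eqref{Kdown}.

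\step{Step 5: the two bounds match.}
There is a sequence $\eta_i\to0$ such that
\begin{equation}\label{eta}
F(\eta_i^{2/3})^2=o(F(\eta_i)).
\end{equation}
Otherwise $F(\eta)\le C'F(\eta^{2/3})^2$ for some $C'$ and all $\eta\le\eta_*$, where we may assume $\eta_*<1$ and $C'F(\eta_*)\le1/2$. Iteration gives $C'F(\eta_*^{(3/2)^i})\le2^{-2^i}$ for all $i$, which contradicts \eqref{Flow}.

Let $\overline K_\varepsilon$ and $\underline K_\varepsilon$ be the supremum and the infimum of $K_\varepsilon(y)$ over all $y>0$ and all limit pairs. Fix $\tau\ge2$, and take $\delta$ so small that $\theta\ge1/2$. Let $\varepsilon=\tau\eta_i$ and $i\to\infty$. Then $F(\theta\varepsilon)\ge F(\eta_i)$, and eventually $\varepsilon^{3/4}\le\eta_i^{2/3}$. By \eqref{eta} and \eqref{Flow}, the last two terms of \eqref{Kdown} are $o(F(\theta\varepsilon))$. Hence
\[
\underline K_\varepsilon\ge(1-o(1))F(\theta\varepsilon).
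\]
Since $\rho$ is non-decreasing, $\theta K_\varepsilon(y)\le K_{\theta\varepsilon}(y)$. So \eqref{Kup} gives
\[
\theta\,\overline K_\varepsilon\le(1+o(1))F(\theta\varepsilon).
\]
We may take $\theta$ arbitrarily close to $1$. Therefore
\begin{equation}\label{flat}
\overline K_{\tau\eta_i}\big/\underline K_{\tau\eta_i}\to1\qquad\text{for every }\tau\ge2 .
\end{equation}

\step{Step 6: the functional equation.}
For $\lambda\ge1$, the unknown function $\rho$ cancels in the ratio
\[
\frac{K_{\lambda\varepsilon}(\lambda y)}{K_\varepsilon(y)}=\lambda\,\frac{\bar\nu(\lambda y)}{\bar\nu(y)} .
\]
The right side does not depend on $\varepsilon$. Take $\varepsilon=2\eta_i$, and use \eqref{flat} with $\tau=2$ and $\tau=2\lambda$. It follows that $\bar\nu(\lambda y)/\bar\nu(y)$ is the same for all $y$ and all limit pairs. As a function of $\lambda$ it is positive, multiplicative and non-increasing. So there is $\gamma\ge0$, common to all limit pairs, such that $\bar\nu(y)=\bar\nu(1)y^{-\gamma}$.

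We now have, for every $z>0$,
\[
K_\varepsilon(\varepsilon z)=\varepsilon^{1-\gamma}\,\bar\nu(1)\,\rho(z)\,z^{-\gamma}.
\]
By \eqref{flat} again, $\bar\nu(1)\rho(z)z^{-\gamma}$ is a constant $c'$, the same for all $z$ and all limit pairs. Since $\rho(1)=1$, there is only one limit pair:
\[
\rho(z)=z^\gamma,\qquad\bar\nu(y)=c'y^{-\gamma},\qquad 0\le\gamma\le a<1 .
\]
For $\gamma=0$ the measure $\nu$ is a mass $c'$ at infinity. In all cases $\Phi(s)=cs^\gamma$ with $c=c'\Gamma(1-\gamma)$.

Every sequence tending to infinity has a subsequence that generates this pair. Thus $R$ is regularly varying of index $\gamma$. By \eqref{RV}, $V$ is regularly varying of index $\beta=(2-\gamma)/(1-\gamma)$. Finally $R(r_n)\sim n$, so Lemma \ref{poisson}(a) gives \eqref{stable}.
\end{proof}

\begin{proof}[Proof of sufficiency]
In case (i), Lemma \ref{squares}(b) with $f_n=\sqrt n$ gives $D_n/n\to\sigma^2$ in probability. Hence $W_n\to\sigma^2/V(m)$.

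In case (ii) we have $m=\infty$, because $r_n/n\to\infty$ while $S_n/r_n$ does not tend to zero.

\step{The case $\beta>2$.}
By \eqref{stable}, every limit in Lemma \ref{poisson} at the scale $r_n$ has $d=0$ and $\bar\nu(y)=cy^{-\gamma}/\Gamma(1-\gamma)$. Part (b) of that lemma with $f(y)=sy+\lambda y^2$ gives
\[
\Big(\frac{\bar S_n}{r_n},\ \frac1{r_n^2}\sum_iZ_{i,n}^2\Big)\Rightarrow\Big(\sum_iJ_i,\ \sum_iJ_i^2\Big).
\]
The term $\bar S_n^2/k_n$ in $D_n$ is negligible. By regular variation and \eqref{rn},
\[
N_nV(\widehat m_n)=(1+o_\P(1))\,r_n^2\,(\bar S_n/r_n)^\beta .
\]
This proves \eqref{T} with the limit \eqref{W}.

\step{The case $\beta=2$.}
For $v>0$ put $x_n(v)=r_{[n/v]}$. Since $R(x_n(v))\sim n/v$, we have $x_n(v)>x_n(v')$ eventually if $v<v'$. By Lemma \ref{time},
\[
\E e^{-s\bar S_n/x_n(v)}\to e^{-cv}\qquad(s>0).
\]
In particular $\P(\bar S_n\le x_n(v))\to e^{-cv}$. At this scale Lemma \ref{poisson} holds with $d=0$ and with $\nu$ a mass $cv$ at infinity. Therefore
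\[
k_n\P(Z_{1,n}>x_n(v))\to cv,\qquad
k_n\E\Big[\frac{Z_{1,n}}{x_n(v)};\ Z_{1,n}\le x_n(v)\Big]\to0 .
\]
The second relation shows that $A_n(x_n(v))$ differs by $o_\P(1)$ from the number of blocks above $x_n(v)$. Apply Lemma \ref{decouple} to the joint Laplace transform of finitely many of the variables $A_n(x_n(v))$. The two relations show that they converge jointly to the values $\Pi(v)$ of a Poisson process of rate $c$.

Given $\delta>0$, choose a finite set of values $v$ on which $\Pi$ takes the value $1$ with probability at least $1-\delta$. With probability at least $1-\delta-o(1)$, one of these values satisfies $M_n>x_n(v)$ and $A_n(x_n(v))\le1+\delta$. By \eqref{basic}, $G_n\to1$ in probability. Hence $W_n=(1+o_\P(1))N_n/\ell(\bar S_n/N_n)$.

Since $\ell$ is slowly varying, \eqref{rn} gives $N_n/\ell(x_n(v)/N_n)\to v$. Together with $\P(\bar S_n\le x_n(v))\to e^{-cv}$, this shows that $W_n$ converges to the exponential law of rate $c$.
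\end{proof}

For independent samples we obtain a converse to the theorem of \cite{BCP}.

\begin{cor}[Independent samples]\label{iid}
Let the $X_t$ be independent, and let $V$ satisfy {\rm(V1)} or {\rm(V2)}. The ordinary sample variance divided by $V$ of the sample mean has a limit law on $(0,\infty)$ if and only if one of the following holds:
\begin{itemize}
\item[\rm(i)] $0<\Var X_0<\infty$;
\item[\rm(ii)] $V$ satisfies {\rm(V2)} and is regularly varying, and $n\P(X_0>r_n)$ has a limit in $(0,\infty)$.
\end{itemize}
For $V(x)=x^\beta$, case {\rm(ii)} means that $\beta>2$ and $\P(X_0>x)\sim c'x^{-(\beta-2)/(\beta-1)}$ for some $c'>0$.
\end{cor}

\begin{proof}
Take $p_n=1$ in Theorem \ref{main}. The central limit theorem at rate $\sqrt n$ is equivalent to finite variance. If $V$ is regularly varying, then so is $R$. By monotonicity and $R(r_n)\sim n$, relation \eqref{stable} is then equivalent to $1-\E e^{-X_0/x}\sim c/R(x)$. By Karamata's Tauberian theorem \cite[Corollary 8.1.7]{BGT}, this is equivalent to $\P(X_0>x)\sim c/(\Gamma(1-\gamma)R(x))$. By monotonicity again, that is the stated condition.
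\end{proof}

The next two examples use independent data and $p_n=1$. They show that neither inequality in (V2) can be dropped.

\begin{rmk}[Unbounded slope]\label{expo}
Let $\P(X_0>x)=1/x$ for $x\ge1$. It is classical that $(S_n/n-\log n,\ n^{-2}\sum_{t\le n}X_t^2)$ converges in distribution to a pair $(\xi,\zeta)$ with $\zeta>0$. So \eqref{T} holds with $V(x)=e^x$ and $W=\zeta e^{-\xi}$.
\end{rmk}

\begin{rmk}[Oscillating coefficient of variation]
Let $\P(X_0>x)=1/\log x$ for $x\ge e$. Then $S_n/M_n\to1$ in probability \cite{Dar}, so $\widehat\sigma_n^2/(n\widehat m_n^2)\to1$. The density of $n^{-1}\log M_n$ converges pointwise, hence in $L^1$, to that of $1/E$, where $E$ is standard exponential. By the Riemann--Lebesgue lemma, $\log(M_n/n)$ modulo $2\pi$ converges jointly with it to an independent uniform angle $\Theta$. So \eqref{T} holds with
\[
V(x)=x^2\log(e+x)\,(2+\sin\log x),\qquad W=E/(2+\sin\Theta).
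\]
This function is increasing and has bounded logarithmic slope, but it is not regularly varying.
\end{rmk}

We turn to the static law for dependent data. Here no rigidity survives.

\begin{thm}[Static Taylor's law]\label{static}
Let $V$ be positive and continuously differentiable, with $2<\beta_1\le xV'(x)/V(x)\le\beta_2<\infty$. There is a non-negative, strictly stationary, strongly mixing sequence such that, in probability,
\[
\frac{S_n}{n\log n}\to1,\qquad
\frac{n^{-1}\sum_{t\le n}(X_t-S_n/n)^2}{V(S_n/n)}\to1 .
\]
\end{thm}

\begin{proof}
Let $U,U_1,U_2,\dots$ be independent standard exponential variables. The sequence will consist of runs. The $i$th run has length $L(U_i)$, and on it the sequence takes the constant value $H(U_i)$. For $u>u_0$ put
\[
H(u)=V'(u),\qquad L(u)=\lceil 2e^u/V'(u)\rceil .
\]
Since $\beta_1>2$, the function $1/V'$ is integrable at infinity. So we can choose $u_0\ge1$ with $\E[L(U);U>u_0]\le1/4$. For $u\le u_0$ put $H(u)=0$, and let $L(u)$ take the values $1$ and $3$, in positive proportions chosen so that $\E L(U)=2$.

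The current mark and the remaining length of the run form an aperiodic, positive Harris recurrent Markov chain. Its stationary version is strongly mixing \cite{Bra}. Let $X_t$ be the corresponding height.

Write $v_1(u)=u$ and $v_2(u)=V(u)$. For $j=1,2$ we have $H(u)^jL(u)\sim2e^uv_j'(u)$ as $u\to\infty$. Hence
\[
\E[H(U)^jL(U);\ U\le u]\sim2v_j(u),\qquad
\sup_{[0,u]}H^jL={\cal O}\big(e^uv_j(u)/u\big).
\]
Truncate the first $q$ marks at $u=\log q+\frac12\log\log q$. The probability that one of them exceeds this level is at most $(\log q)^{-1/2}$. The truncated sum of the $H(U_i)^jL(U_i)$ has mean asymptotic to $2qv_j(\log q)$ and variance ${\cal O}(q^2v_j(\log q)^2/\sqrt{\log q})$. Thus
\[
\frac1{2q\,v_j(\log q)}\sum_{i\le q}H(U_i)^jL(U_i)\to1\quad\text{in probability.}
\]
The number of runs up to time $n$ is almost surely asymptotic to $n/2$, and the initial run contributes ${\cal O}_\P(1)$. By monotonicity in $q$, we get $\sum_{t\le n}X_t^j/(nv_j(\log n))\to1$ in probability. The theorem follows, since $V$ has bounded logarithmic slope and $x^2=o(V(x))$.
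\end{proof}

This sequence satisfies neither alternative of Theorem \ref{main}. It therefore obeys no dynamic law with a variance function in our class.

\section{Statistical applications}\label{s4}

\subsection{A goodness-of-fit test}

Fix $\beta_0>2$. We wish to test the hypothesis that \eqref{T} holds with $V(x)=x^{\beta_0}$. By Theorem \ref{main}, the hypothesis itself determines the limit law in the infinite mean case, up to the constant $c$. Changing $c$ multiplies the variable \eqref{W} by a constant. So if $W$ and $W'$ are independent copies of \eqref{W} with $\beta=\beta_0$, the law of $\Delta=\log(W/W')$ depends on $\beta_0$ alone and can be simulated.

Compute $(\widehat m',\widehat\sigma'^2)$ from the first $[\sqrt n]$ observations, and $(\widehat m'',\widehat\sigma''^2)$ from the last $[n/2]$. In each case use the blocks that correspond to that sample size. Put
\[
\Delta_n=\log\frac{\widehat\sigma''^2}{\widehat\sigma'^2}-\beta_0\log\frac{\widehat m''}{\widehat m'} .
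\]

\begin{prop}
Let $\tau>0$ satisfy $\P(|\Delta|\ge\tau)\le\eta$. Under the hypothesis, $\limsup_n\P(|\Delta_n|\ge\tau)\le\eta$. If instead $m=\infty$ and \eqref{T} holds with $V(x)=x^\beta$ for some $\beta\ne\beta_0$, then $\P(|\Delta_n|\ge\tau)\to1$.
\end{prop}

\begin{proof}
The gap between the two segments tends to infinity, so the two ratios are asymptotically independent by strong mixing. Under the hypothesis, Theorem \ref{main} gives $\Delta_n\to0$ if $m<\infty$, and $\Delta_n\Rightarrow\Delta$ if $m=\infty$.

Under the alternative it gives $\beta>2$ and
\begin{equation}\label{logm}
\log\widehat m_n=\frac{\log n}{\beta-2}+{\cal O}_\P(1).
\end{equation}
Hence $\Delta_n=\frac{\beta-\beta_0}{2(\beta-2)}\log n+{\cal O}_\P(1)$.
\end{proof}

The critical value does not involve the marginal law or the clustering of large values.

\subsection{Estimation of the exponent}

\begin{prop}
Assume \eqref{T}.
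\begin{itemize}
\item[\rm(a)] If $m<\infty$, then \eqref{T} holds with $V(x)=x^\beta$ for every real $\beta$.
\item[\rm(b)] If $m=\infty$, then $\widehat\beta_n=\log\widehat\sigma_n^2/\log\widehat m_n$ converges in probability to the index $\beta$ of $V$. If moreover $V(x)=x^\beta$, then $(\widehat\beta_n-\beta)\log n\Rightarrow(\beta-2)\log W$.
\end{itemize}
\end{prop}

\begin{proof}
Alternative (i) of Theorem \ref{main} does not involve $V$, which proves (a). In case (b), $V$ is regularly varying, so $\log V(x)/\log x\to\beta$. Both statements follow from $\log\widehat\sigma_n^2=\log V(\widehat m_n)+\log W_n$, the second by \eqref{logm}.
\end{proof}

Thus, unless the constant of proportionality is fixed in advance, the law \eqref{T} identifies an exponent exactly when the mean is infinite.

\section*{Conclusions}

Along one strongly mixing trajectory, a dynamic mean--variance relation is equivalent to a Gaussian or stable limit theorem. When the mean is infinite, the relation must be a power up to a slowly varying factor. The static law has this property for independent data and loses it under dependence. This gives a theoretical reason to prefer the dynamic law of \cite{DDS}.

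\begin{rmk}[Several populations]
Our results concern one population observed for a growing time. They do not restrict the relation between the means and variances of different populations, where exponents between $1$ and $2$ are common. For inference from panel data, see \cite{TCD}.
\end{rmk}

\begin{rmk}[Rapidly growing variance functions]
Remark \ref{expo} shows that an exponential relation appears at the stable index $1$. We have not classified the laws whose variance function has unbounded logarithmic slope.
\end{rmk}

\appendix
\section{Technical tools}

\subsection{Dependence between blocks}

The coefficient $\alpha(q)$ is the supremum of $|\P(A\cap B)-\P(A)\P(B)|$ over $A\in\sigma(X_t,t\le0)$ and $B\in\sigma(X_t,t\ge q)$. We use the inequality of Volkonskii and Rozanov \cite{VR}. If complex variables $\xi_1,\dots,\xi_k$ of modulus at most one depend on successive time intervals at distance at least $q$ from each other, then
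\[
\Big|\E\prod_i\xi_i-\prod_i\E\xi_i\Big|\le16(k-1)\alpha(q).
\]
The next two lemmas are forms of Bernstein's blocking argument. The factorisation in the second is the property used by Jakubowski \cite{Jak}.

\begin{lemma}\label{decouple}
Let $h_1,\dots,h_{k_n}$ be complex functions on $[0,\infty)$ of modulus at most one, with Lipschitz constants $L_i$. Then
\[
\Big|\E\prod_ih_i(Z_{i,n})-\prod_i\E h_i(Z_{i,n})\Big|\le16\,\delta_n\sum_i(1+\sqrt n\,L_i).
\]
Under {\rm(B)} this tends to zero if $\max_iL_i={\cal O}(n^{-1/2})$.
\end{lemma}

\begin{proof}
The independent case is trivial. Otherwise, remove the last $q\wedge p_n$ terms of each block. This changes $h_i(Z_{i,n})$ by at most $(2+\sqrt nL_i)\,q\,\E(1\wedge X_0/\sqrt n)$ in $L^1$. Apply the inequality above to the shortened blocks, restore the removed terms, and minimise over $q$.
\end{proof}

\begin{lemma}\label{time}
Let $z_j\to0$ with $\operatorname{Re}z_j\ge0$, and put $\varphi_j(n)=\E e^{-z_jS_n}$. Then
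\[
\sup_{n,n'\ge0}|\varphi_j(n+n')-\varphi_j(n)\varphi_j(n')|\to0 .
\]
Consequently, if $|\varphi_j(n_j)|\to y$ and $n_j'/n_j\to t\in(0,\infty)$, then $|\varphi_j(n_j')|\to y^t$.
\end{lemma}

\begin{proof}
Removing the last $q\wedge n$ terms of $S_n$ bounds the supremum by $16\alpha(q)+2\E(2\wedge|z_j|S_q)$. Let $j\to\infty$ and then $q\to\infty$.

It follows that $|\varphi_j(n)|$ is non-increasing in $n$ up to a uniform error $o(1)$. Also $|\varphi_j(ln)|=|\varphi_j(n)|^l+o(1)$ uniformly in $n$, for each fixed integer $l$. If $l/l'<t$, then eventually $ln_j\le l'n_j'$, so $|\varphi_j(n_j')|^{l'}\le y^l+o(1)$. The reverse inequality holds if $l/l'>t$. Let $l/l'\to t$.
\end{proof}

\subsection{Poisson limits of the blocks}

\begin{lemma}\label{poisson}
Let $n_j\to\infty$ and $x_j\ge\sqrt{n_j}$, with $\liminf_j\E e^{-S_{n_j}/x_j}>0$. Along a subsequence, there are $d\ge0$ and a measure $\nu$ on $(0,\infty]$ with $I=\int(1\wedge y)\,\nu(dy)<\infty$ for which the following holds. Put
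\[
\Phi(s)=ds+\int(1-e^{-sy})\,\nu(dy),\qquad\bar\nu(y)=\nu((y,\infty]).
\]
Let $t>0$, and let $n$ run through any sequence of integers with $n\sim tn_j$.
\begin{itemize}
\item[\rm(a)] $\E e^{-sS_n/x_j}\to e^{-t\Phi(s)}$ for $s>0$.
\item[\rm(b)] If $\psi$ is continuous on $[0,\infty]$, vanishes at $0$ and is differentiable there, then
\[
k_n\E\psi(Z_{1,n}/x_j)\to t\,{\cal L}\psi,\qquad{\cal L}\psi=d\,\psi'(0)+\int\psi(y)\,\nu(dy) .
\]
If moreover $\psi=1-e^{-f}$ is Lipschitz and $f\ge0$, then $\E\exp(-\sum_if(Z_{i,n}/x_j))\to e^{-t{\cal L}\psi}$.
\item[\rm(c)] For $0<y<y'$, the sequence $A_n(yx_j)$ is tight, and
\[
\limsup\P(M_n\le yx_j)\le e^{-t\bar\nu(y)},\qquad\limsup\P(M_n>y'x_j)\le t\bar\nu(y).
\]
\item[\rm(d)] If $d=0$, then for $v,\delta>0$,
\[
\limsup\P(A_n(x_j)\ge v)\le e^{2tI-v},\qquad
\limsup\P\big(M_n\ge x_j,\ A_n(x_j)\ge1+\delta\big)\le\frac{(tI)^2}\delta .
\]
\end{itemize}
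\end{lemma}

\begin{proof}
By Lemmas \ref{decouple} and \ref{time}, and since $k_n\to\infty$,
\begin{equation}\label{laplace}
\E e^{-sS_n/x_j}=\exp\big(-k_n\E(1-e^{-sZ_{1,n}/x_j})\big)+o(1).
\end{equation}
So for $n=n_j$ the measures $(1-e^{-y})\,k_n\P(Z_{1,n}/x_j\in dy)$ on the compact space $[0,\infty]$ have bounded mass. Take a weak limit. Let $d$ be its mass at zero, and write the rest as $(1-e^{-y})\nu(dy)$.

The function $\psi(y)/(1-e^{-y})$ extends continuously to $[0,\infty]$. This gives the first statement of (b) for $n=n_j$, and then (a) for $n=n_j$. Lemma \ref{time} gives (a) for every $t$. By \eqref{laplace}, the corresponding measures for $n\sim tn_j$ have bounded mass, and each of their limit points has Laplace exponent $t\Phi$. A Laplace exponent determines its drift and its measure. So the first statement of (b) holds in general. The second follows from Lemma \ref{decouple}.

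For (c), tightness follows from (b) with $f(u)=s(1\wedge u/y)$ and $s\downarrow0$. The first inequality follows from (b) with $f(u)=s(1\wedge(u-y)_+)$ and $s\to\infty$. The second follows from $\P(M_n>y'x_j)\le k_n\P(Z_{1,n}>y'x_j)$.

For (d), let $(J_i)$ be a Poisson process of intensity $t\nu$. Put $\xi_i=1\wedge(Z_{i,n}/x_j)$ and $\zeta_i=1\wedge J_i$. By (b),
\[
\Big(\sum_i\xi_i,\ \sum_i\xi_i^2\Big)\Rightarrow\Big(\sum_i\zeta_i,\ \sum_i\zeta_i^2\Big).
\]
We have $\E\exp(\sum_i\zeta_i)\le e^{(e-1)tI}$, which gives the first bound. On the event in the second bound, $\sum_{i\ne l}\xi_i\xi_l\ge\delta$. This sum converges in distribution to $\sum_{i\ne l}\zeta_i\zeta_l$, whose mean is $(tI)^2$. Markov's inequality completes the proof.
\end{proof}

\subsection{Sums of squares of the blocks}

The last lemma transfers to the blocks the classical link, which goes back to Raikov, between sums and sums of squares.

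\begin{lemma}\label{squares}
Let $n\to\infty$ along a sequence, and let $f_n/\sqrt n$ be bounded away from zero.
\begin{itemize}
\item[\rm(a)] If $D_n/f_n^2$ is tight, then so is $(S_n-a_n)/f_n$.
\item[\rm(b)] Suppose that $|\E e^{iuS_n/f_n}|\to\omega(u)$ for all real $u$, with $\omega$ continuous. Then
\[
-\log\omega(u)=\tfrac12\sigma_0^2u^2+\int(1-\cos uy)\,\Lambda(dy)
\]
for a unique $\sigma_0^2\ge0$ and a unique symmetric L\'evy measure $\Lambda$, and for $\lambda>0$,
\[
\E e^{-\lambda D_n/f_n^2}\to e^{-\Psi(\lambda)},\qquad
\Psi(\lambda)=\sigma_0^2\lambda+\int(1-e^{-\lambda y^2})\,\Lambda(dy).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let $\xi_1,\dots,\xi_{k_n}$ be independent copies of $Z_{1,n}/f_n$, with characteristic function $\chi_n$. Put $D_n^*=\sum_l(\xi_l-\bar\xi)^2$. If $g_1,\dots,g_{k_n}$ are independent standard normal variables, then
\[
e^{-\lambda D_n/f_n^2}=\E_g\exp\Big(i\sqrt{2\lambda}\sum_l(g_l-\bar g)Z_{l,n}/f_n\Big).
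\]
Apply Lemma \ref{decouple} for fixed $(g_l)$ and average. This gives the first of the relations
\begin{equation}\label{star}
\E e^{-\lambda D_n/f_n^2}-\E e^{-\lambda D_n^*}\to0,\qquad
|\E e^{iuS_n/f_n}|-|\chi_n(u)|^{k_n}\to0 .
\end{equation}
The second follows from Lemmas \ref{decouple} and \ref{time}.

(a) By \eqref{star}, $D_n^*$ is tight. Consider $\sum_{l\le k_n/2}(\xi_{2l}-\xi_{2l-1})$. Given the absolute values of its terms, it is centred, and its variance is $\sum_{l\le k_n/2}(\xi_{2l}-\xi_{2l-1})^2\le2D_n^*$. So this sum is tight. Its characteristic function is $|\chi_n|^{2[k_n/2]}=|\chi_n|^{k_n}+o(1)$. By \eqref{star}, every subsequence has a further subsequence along which $|\E e^{iuS_n/f_n}|$ converges to a continuous function. Hence the symmetrisation of $S_n/f_n$ is tight, and so is $(S_n-a_n)/f_n$.

(b) By \eqref{star}, the symmetrisation of $\sum_l\xi_l$ converges in distribution. Subtract from every $\xi_l$ a common constant depending on $n$, which changes neither $D_n^*$ nor $|\chi_n|$. Passing to a subsequence, we may then assume that $\sum_l\xi_l$ converges to a law $\mu$ with $|\widehat\mu|=\omega$.

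By \cite[Section XVII.1]{Fel}, $\mu$ is infinitely divisible and $k_n(\chi_n-1)\to\log\widehat\mu$ locally uniformly. This gives the form of $\omega$. The inequality $1-\cos2x\le4(1-\cos x)$ gives $k_n(1-\operatorname{Re}\chi_n(u))\le C(1+u^2)$. By dominated convergence,
\[
k_n\E\big(1-e^{-\lambda\xi_1^2}\big)=k_n\E\big(1-\operatorname{Re}\chi_n(\sqrt{2\lambda}\,g_1)\big)\to\Psi(\lambda).
\]
Finally, $D_n^*=\sum_l\xi_l^2-(\sum_l\xi_l)^2/k_n$, and the last term tends to zero in probability. So $\E e^{-\lambda D_n^*}\to e^{-\Psi(\lambda)}$. The limit does not depend on the subsequence, and \eqref{star} completes the proof.
\end{proof}

\end{document}
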